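# The Size of Metric Libraries in Douglas-Rachford Splitting and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**—Giselsson and Boyd showed how to select, offline, a diagonal metric for which generalized Douglas-Rachford splitting converges with factor $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the optimally scaled condition number. We ask how much is gained by storing a library of diagonal metrics and using the best one for each instance. We consider strongly convex quadratic programs with $n$ sign constraints, a fixed Hessian, and a varying linear term. The chosen metric and relaxation parameter, the latter in $(0,1]$, stay fixed during a solve. Performance is measured by the worst asymptotic factor over nondegenerate instances. Any improvement on $q$ can require $2^{\lfloor n/2\rfloor}$ metrics. Our main result is that the factor $q^t$, a $t$-fold speedup, requires $2^{n-(1+o(1))n/t}$ metrics for the worst Hessian, and that a library of this size exists for every Hessian. Here $t\to\infty$, $\kappa\ge t^{10}$, and $n\ge\kappa^{1/4}$. The lower bound also holds for each fixed $t$ as $\kappa\to\infty$. The results carry over to ADMM for strongly convex quadratic programs with linearly independent inequality constraints.

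## I. INTRODUCTION

Quadratic programs

$$
\begin{array}{ll}\text{minimize}&\tfrac12x^THx-b^Tx\\ \text{subject to}&x\ge0\end{array}\tag{1}
$$

with $x\in\mathbb R^n$ and $H\succ0$ are often solved many times with the same $H$ and different $b$. In model predictive control, for instance, only the linear term changes between samples. Giselsson and Boyd [1] exploit this by computing offline a diagonal metric for Douglas-Rachford splitting or the alternating direction method of multipliers (ADMM); see also [2]. Their metric minimizes the condition number of the scaled Hessian. If the minimum is $\kappa$, it guarantees the factor $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for all $b$. Rate bounds of this kind are tight when the parameters are fixed in advance [3], [4].

A metric that depends on $b$ can do much better. The asymptotic rate is governed by the active set [5], [6], and metrics built from the solution can give immediate convergence [7], [8]. Several recent methods therefore learn or adapt the scaling [9], [10], [11]. Since a new metric calls for a new factorization, some solvers for control store the matrices for a list of penalties and choose among them online [12], [13]. We call such a list a library. With one entry it is the scheme in [1]. With one entry per active set it is as large as an explicit solution of (1), see [14].

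In this paper, we determine what happens between these extremes. We allow the library to be designed with full knowledge of $H$, and the entry to be chosen with full knowledge of the solution. The entry is then kept throughout the solve. For some large, ill-conditioned Hessians, a $t$-fold speedup of the worst-case asymptotic rate in [1] still needs about

$$2^{(1-1/t)n}$$

entries. For large $t$ and $\kappa\ge t^{10}$, we construct libraries for all Hessians that attain this exponent, including the constant in front of $n/t$. In the worst case, then, the choice of metric must convey all but about a fraction $1/t$ of the $n$ bits that describe the active set.

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\bar B=[n]\setminus B$. Subscripts that are sets select subvectors and submatrices. For disjoint $E$ and $F$, the Schur complement is $H[E|F]=H_{EE}-H_{EF}(H_{FF})^{-1}H_{FE}$. It decreases in the semidefinite order as $F$ grows. Unmarked norms are Euclidean or spectral, and $\|x\|_M^2=x^TMx$. A *metric* is always a positive definite diagonal matrix. The binary entropy in bits is denoted by $h$. Throughout, $\kappa>1$, $\beta=\sqrt\kappa$, and $q=(\beta-1)/(\beta+1)$.

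## II. GENERALIZED DOUGLAS-RACHFORD SPLITTING

In this section, we define libraries and express their performance through eigenvalues.

### A. Definitions

With the step size absorbed in the metric $M$, and with $\alpha\in(0,1]$, generalized Douglas-Rachford splitting for (1) is

$$
z^{k+1}=(1-\alpha)z^k+\alpha\left(2(H+M)^{-1}(M|z^k|+b)-|z^k|\right),\tag{2}
$$

where the absolute value is taken entrywise. This map is a contraction in $\|\cdot\|_M$, see [1, Proposition 13 and Theorem 1]. Its fixed point is $\bar z=x^\star-M^{-1}s^\star$, where $x^\star$ solves (1) and $s^\star=Hx^\star-b$.

**Definition 1 (Free set):** An instance of (1) is *nondegenerate* if $x^\star+s^\star>0$. Its *free set* is $B=\{i:x_i^\star>0\}$.

Every $B\subseteq[n]$ occurs. To see this, let $x^\star$ and $s^\star$ be the indicator vectors of $B$ and $\bar B$, and put $b=Hx^\star-s^\star$.

**Definition 2 (Asymptotic factor):** For a nondegenerate instance with free set $B$,

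$$\rho(M,\alpha,B)=\sup_{z^0}\ \limsup_{k\to\infty}\|z^k-\bar z\|^{1/k}.$$

Proposition 1 below shows that this depends on $b$ only through $B$. A lower bound on $\rho$ also applies to the factor in any global linear convergence estimate.

**Definition 3 (Library):** A *library* is a finite set $\mathcal L$ of pairs $(M,\alpha)$ with $\alpha\in(0,1]$. Its *factor* is

$$\max_{B\subseteq[n]}\ \min_{(M,\alpha)\in\mathcal L}\rho(M,\alpha,B).$$

**Definition 4 (Library size):** Let $\kappa^\star(H)$ be the least condition number of $M^{-1/2}HM^{-1/2}$ over all metrics. We let $K(n,\kappa,t)$ be the least $K$ such that every $H\succ0$ of order $n$ with $\kappa^\star(H)=\kappa$ has a library with at most $K$ entries and factor at most $q^t$.

In these terms, [1, Propositions 16 and 17] give $K(n,\kappa,1)=1$. A positive diagonal change of variables preserves the constraints and the set of metrics. We may therefore assume that

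$$\beta^{-1}I\preceq H\preceq\beta I.\tag{3}$$

### B. The pivoted Hessian

Fix $B$. For $x\in\mathbb R^n$ and $s=Hx$, define $e,v\in\mathbb R^n$ by

$$
(e_i,v_i)=\begin{cases}(s_i,x_i),&i\in B,\\(x_i,s_i),&i\notin B.\end{cases}\tag{4}
$$

Since $\langle e,v\rangle=x^THx$, the map $x\mapsto e$ is a bijection. Hence $v=G_Be$ for a matrix $G_B$, which is a principal pivot transform of $H$, see [15]. Let $N_B$ be the diagonal matrix with entries $M_{ii}$ for $i\in B$ and $1/M_{ii}$ for $i\notin B$.

The next statement is the usual local linearization [5], [6], written in these variables.

**Proposition 1:** The factor $\rho(M,\alpha,B)$ is the maximum of

$$\left|1-\frac{2\alpha}{1+\mu}\right|\tag{5}$$

over the eigenvalues $\mu$ of $N_BG_B$.

*Proof.* Near $\bar z$ we have $|z|=\Delta z$, where $\Delta$ is diagonal with entries $1$ on $B$ and $-1$ on $\bar B$. Thus (2) is affine on a small invariant $M$-ball that every trajectory enters, and $\rho$ is the spectral radius of its linear part.

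For an error vector $w$, put $x=(H+M)^{-1}M\Delta w$ and $s=Hx$. Then $\Delta w=x+M^{-1}s$, and the next error is $(1-\alpha)w+\alpha(x-M^{-1}s)$. Multiply each coordinate $i\notin B$ by $-M_{ii}$. The two errors become $v+N_B^{-1}e$ and $v+(1-2\alpha)N_B^{-1}e$. The linear part is therefore similar to $I-2\alpha(I+G_BN_B)^{-1}$. □

Let $M_{ii}\to0$ on $B$ and $M_{ii}\to\infty$ on $\bar B$, and take $\alpha=\frac12$. Then $N_B\to0$ and $\rho\to0$. Hence $K(n,\kappa,t)\le2^n$ for all $t$.

## III. LIBRARY SIZE

We now state the results. The first is elementary.

**Proposition 2:** Suppose that $n\ge2$ and $t>1$. Then $K(n,\kappa,t)\ge2^{\lfloor n/2\rfloor}$.

The two main theorems describe how the exponent grows with the speedup.

**Theorem 1:** For every $\varepsilon>0$ there is a $\kappa_0$ such that, if $\kappa\ge\kappa_0$, $1\le t\le\kappa^{1/10}$, and $n\ge\kappa^{1/4}$, then

$$\log_2K(n,\kappa,t)\ge n-(1+\varepsilon)\frac nt.$$

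**Theorem 2:** For every $\varepsilon\in(0,1)$ there is a $t_0$ such that, if $t\ge t_0$, $\kappa\ge t^{10}$, and $n\ge t^2$, then

$$\log_2K(n,\kappa,t)\le n-(1-\varepsilon)\frac nt.$$

Together they give the following.

**Corollary 1:** As $t\to\infty$, uniformly over $\kappa\ge t^{10}$ and $n\ge\kappa^{1/4}$,

$$K(n,\kappa,t)=2^{\,n-(1+o(1))n/t}.$$

### A. Comparison to other results

The tightness examples in [3], [4] choose a problem after a single parameter setting has been fixed. They do not exclude that another stored setting solves the same problem quickly. In Theorem 1, the Hessian is fixed first and the library second, and one linear term then defeats all entries at once.

The solution-dependent metrics in [7], [8] place no limit on the number of different metrics. They correspond to the bound $K\le2^n$. We know of no earlier bounds on the number of metrics needed for a prescribed rate.

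The lower bounds apply to every rule, learned or not, that selects one entry per instance. They do not cover methods that keep changing the metric during a solve, or that add momentum or other extrapolation.

## IV. LOWER BOUNDS

### A. Any improvement

*Proof of Proposition 2.* Let $H_2$ be the $2\times2$ matrix with eigenvector $(1,1)$ for the eigenvalue $\beta$ and eigenvector $(1,-1)$ for the eigenvalue $\beta^{-1}$. Given $M$, put $a=(M_{11}+M_{22})/2$.

If both indices are free, then $N_BG_B=MH_2^{-1}$. The Rayleigh quotient at $(1,-1)$ shows that its largest eigenvalue is at least $\beta a$. If neither index is free, then $N_BG_B=M^{-1}H_2$, and the quotient at $(1,1)$ gives a largest eigenvalue of at least $\beta/a$. In one of the two cases there is a real $\mu\ge\beta$, and (5) gives $\rho\ge q$.

The product of these two largest eigenvalues is the scaled condition number, so $\kappa^\star(H_2)=\kappa$. It follows that $\kappa^\star(H)=\kappa$ for every block diagonal $H$ that satisfies (3) and has $H_2$ as a block.

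Let $H$ consist of $\lfloor n/2\rfloor$ copies of $H_2$, with an extra diagonal entry $1$ if $n$ is odd. There are $2^{\lfloor n/2\rfloor}$ free sets that are unions of the pairs. Each library entry has $\rho<q$ on at most one of them. □

### B. A prescribed speedup

Theorem 1 rests on two facts. The first is that a single metric makes $\operatorname{tr}N_B$ small for few free sets.

**Proposition 3:** For every metric $M$ and every $\tau\ge0$, at most $2^\tau$ sets $B$ satisfy $\operatorname{tr}N_B\le\tau$.

*Proof.* Suppose that there are $S\ge1$ such sets. Draw $B$ uniformly among them, and let $p_i$ be the probability that $i\in B$. We use subadditivity of entropy, the inequality $h(p)\le2\sqrt{p(1-p)}$ from [16], and the arithmetic-geometric mean inequality:

$$
\log_2S\le\sum_ih(p_i)\le\sum_i2\sqrt{p_i(1-p_i)}\le\sum_i\left(p_iM_{ii}+\frac{1-p_i}{M_{ii}}\right)=\mathbb E\operatorname{tr}N_B\le\tau.\qquad\square
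$$

This is the comparison between entropy and the Bhattacharyya parameter that is familiar from coding theory [17]. There the erasure channel is extremal, which suggests the construction in Section V.

The second fact is that, for a suitable Hessian, $\operatorname{tr}N_B$ limits the rate on nearly $2^m$ of the free sets in dimension $m$.

**Proposition 4:** Let $\eta\in(0,\frac14)$, let $\kappa$ be sufficiently large in terms of $\eta$, and put $m=2\lceil\kappa^{1/9}\rceil$. There are a symmetric matrix $H_m$ of order $m$ with eigenvalues $\beta^{\pm1}$ and a family $\mathcal F$ of subsets of $[m]$ such that:

(i) $\log_2|\mathcal F|\ge m-\ln^6\kappa$.

(ii) For every $B\in\mathcal F$ and every diagonal $N\succ0$, the matrix $NG_B$ has an eigenvalue with real part at least $(1-2\eta)\beta\operatorname{tr}N/m$.

The proof is in Appendix A.

*Proof of Theorem 1.* Let $H$ consist of $J=\lfloor(n-2)/m\rfloor$ copies of $H_m$, one copy of $H_2$, and an identity block. Then $\kappa^\star(H)=\kappa$. Consider the $|\mathcal F|^J$ free sets that meet each copy of $H_m$ in a member of $\mathcal F$ and contain no other indices.

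Suppose that $\rho(M,\alpha,B)\le q^t$ for one of these sets, and let $N$ be the part of $N_B$ in one copy of $H_m$. By Propositions 1 and 4,

$$\frac{2m}{(1-2\eta)\beta\operatorname{tr}N}\ge1-q^t\ge1-e^{-2t/\beta}\ge(1-\eta)\frac{2t}\beta,$$

where we used that $t/\beta\le\eta$ for large $\kappa$. The trace of $N_B$ over all $J$ copies is thus at most $\tau=n/((1-3\eta)t)$. By Proposition 3, applied to these coordinates, one entry achieves $q^t$ on at most $2^\tau$ of the sets. Consequently,

$$\log_2K\ge J(m-\ln^6\kappa)-\tau\ge n-\frac nt\left(\frac1{1-3\eta}+\frac{(m+2)t}n+\frac{t\ln^6\kappa}m\right).$$

The last two terms in parentheses tend to zero as $\kappa\to\infty$, uniformly over $t\le\kappa^{1/10}$ and $n\ge\kappa^{1/4}$. It remains to choose $\eta$ small. □

## V. LIBRARY CONSTRUCTION

In this section, we prove Theorem 2. Each metric in the library specifies the free set outside a set $E$ of erased coordinates.

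### A. Metrics with erased coordinates

**Definition 5 (Template):** A *template* is a triple $(E,F,\gamma)$ with $E,F\subseteq[n]$ disjoint and $\gamma>0$. It defines metrics $M_\tau$, $\tau>0$, with entries $\gamma$ on $E$, $\tau$ on $F$, and $1/\tau$ elsewhere. It *matches* $B$ if $B\setminus E=F$.

For a free set $B$ and $\eta>0$, define the block diagonal matrix

$$\Gamma=\left(I+\eta\operatorname{diag}\big(H_{BB},(H^{-1})_{\bar B\bar B}\big)\right)^{-1},\tag{6}$$

which satisfies $0\prec\Gamma\prec I$. There are two situations in which erasing $E$ does little harm.

**Proposition 5:** Assume (3). Let $\eta\in(0,\frac12]$, $\alpha=1-\eta$, and $\Lambda>0$. Suppose that $(E,F,\gamma)$ matches $B$ and that one of the following holds:

(i) $\gamma=1$ and $(\beta+1)\Gamma_{EE}\preceq\Lambda I$.

(ii) $\gamma=\Lambda/(2\beta)$ and $H[E|F]\preceq\frac{\Lambda^2}{4\beta}I$.

Then

$$\lim_{\tau\to0}\rho(M_\tau,\alpha,B)\le\exp\left(-\frac{2\alpha}{\Lambda+1/\eta}\right).$$

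*Proof.* As $\tau\to0$, the matrix $N_B$ tends to a matrix $N^0$ that vanishes outside $E$. Put $N=N^0_{EE}\succ0$. We first show that, if $e$ is supported on $E$ and $v=G_Be$, then

$$\|v_E\|_N^2\le\Lambda\left(\langle e,v\rangle+\eta\|e_E\|_{N^{-1}}^2\right).\tag{7}$$

Let $x$ and $s$ be as in (4).

In case (i), $N=I$. By (3), $I+H^2\preceq(\beta+\beta^{-1})H$, so $\|v\|^2\le(\beta+1)\langle e,v\rangle$. Write $x=x'+x''$ and $s=s'+s''$, where $x',s'$ are supported on $B$ and $x'',s''$ on $\bar B$. Then $Hx'-s''=s'-Hx''$. Take squared $H^{-1}$-norms on both sides. The cross terms vanish, which leaves

$$\|x'\|_H^2+\|s''\|_{H^{-1}}^2=\|s'\|_{H^{-1}}^2+\|x''\|_H^2\le\beta\|e\|^2.$$

Hence $v^T\Gamma^{-1}v\le(\beta+1)(\langle e,v\rangle+\eta\|e\|^2)$. Now (7) follows from $\|v_E\|^2\le\|\Gamma_{EE}\|\,v^T\Gamma^{-1}v$.

In case (ii), we use that $s_F=0$ and that $x$ is supported on $E\cup F$. Thus $s_E=H'x_E$ and $\langle e,v\rangle=x_E^TH'x_E$, where $H'=H[E|F]\succeq\beta^{-1}I$. It follows that

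$$\|v_E\|_N^2\le\gamma\|x_E\|^2+\gamma^{-1}\|s_E\|^2\le\left(\gamma\beta+\frac{\Lambda^2}{4\beta\gamma}\right)\langle e,v\rangle=\Lambda\langle e,v\rangle.$$

Next, let $N^0G_Be=\mu e$ with $\mu\ne0$ and $e\ne0$. Then $e$ is supported on $E$, and we normalize it by $e_E^*N^{-1}e_E=1$. This gives $e^*v=\mu$ and $v_E^*Nv_E=|\mu|^2$. Applying $\langle e,v\rangle\ge0$ and (7) to the real and imaginary parts yields

$$\operatorname{Re}\mu\ge0,\qquad|\mu|^2\le\Lambda(\operatorname{Re}\mu+\eta).$$

Both inequalities also hold for $\mu=0$. They imply $|1+\mu|^2\le(\Lambda+1/\eta)(\operatorname{Re}\mu+\eta)$, and therefore

$$\left|1-\frac{2\alpha}{1+\mu}\right|^2=1-\frac{4\alpha(\operatorname{Re}\mu+\eta)}{|1+\mu|^2}\le1-\frac{4\alpha}{\Lambda+1/\eta}.$$

Proposition 1 and continuity of eigenvalues give the claim. □

### B. Principal submatrices

We need three results on principal submatrices. The first adapts the barrier method of [18]. The potential is controlled in expectation as in [19], and weighted as in [20]. A proof is given in Appendix B.

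**Proposition 6:** Suppose that $0\preceq A\preceq I$ has order $m$ and diagonal entries at most $\ell$. Let $u>0$ and $\zeta\in(0,1)$, and draw $d$ indices independently and uniformly. One can select a set $E$ among the drawn indices such that

$$A_{EE}\preceq\left(u+\frac d{(1-\zeta)m}\right)I\qquad\text{and}\qquad\mathbb E(d-|E|)\le d\left(\frac\ell{\zeta u}+\frac dm\right).$$

The second is the restricted invertibility theorem of Bourgain and Tzafriri [21], in the form proved by Spielman and Srivastava [22], with their parameter set to $\frac12$.

**Proposition 7 ([22]):** A nonzero $A\succeq0$ of order $m$ has a principal submatrix of order $\lfloor\operatorname{tr}A/(4\|A\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}A/(4m)$.

The third gives one index set that nearly contains every submatrix of small norm. Its proof uses the optimality condition for proportional fairness [23].

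**Proposition 8:** Let $A\succeq0$ have order $m$, and let $\lambda>0$ and $\omega\in(0,1)$. There is a set $E$ with $A_{EE}\preceq(\lambda/\omega)I$ such that $|D\setminus E|\le\omega m$ for every $D$ with $A_{DD}\preceq\lambda I$.

*Proof.* Write $A_{ij}=\langle a_i,a_j\rangle$. Let $w$ maximize $\prod_iw_i$ over the compact convex set of all $w\in[0,1]^m$ with $\sum_iw_ia_ia_i^T\preceq\lambda I$. Then $w>0$, and $E=\{i:w_i\ge\omega\}$ satisfies the norm bound. If $A_{DD}\preceq\lambda I$, then the indicator vector of $D$ is feasible. First-order optimality gives $\sum_{i\in D}1/w_i\le m$, so $|D\setminus E|\le\omega m$. □

### C. The library

*Proof of Theorem 2.* Choose $\eta\in(0,\frac1{16})$ such that

$$(1-4\eta)\big(1-8\eta-h(8\eta)\big)\ge1-\varepsilon/2.$$

Below, $t$ is large in terms of $\eta$ and $\varepsilon$. Recall that $\beta\ge t^5$ and $n/t\ge t$. Put

$$\alpha=1-\eta,\qquad\ell=\frac{\eta^3}t,\qquad\Lambda=\frac{(1-2\eta)(\beta+1)}t.$$

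We have $\Lambda+1/\eta\le\alpha(\beta-1)/t$ and $\ln(1/q)<2/(\beta-1)$. The bound in Proposition 5 is therefore strictly less than $q^t$. We say that a template *serves* $B$ if $\rho(M_\tau,\alpha,B)\le q^t$ for all sufficiently small $\tau$.

We will give three distributions on templates, none of which depends on $B$. For each $B$, a sample from one of them serves $B$ with probability at least

$$P=2^{-n+(1-\varepsilon/2)n/t-2}.$$

This suffices. Indeed, take $\lceil n/P\rceil$ independent samples from each distribution. A given $B$ is left unserved with probability at most $e^{-n}$, so some outcome serves all $2^n$ sets. A sufficiently small common $\tau$ then gives a library with factor at most $q^t$. Its size is at most $6n/P\le2^{n-(1-\varepsilon)n/t}$, since $n/t\ge\sqrt n$ and $n$ is large.

Fix $B$, let $\Gamma$ be as in (6), and call an index $i$ *heavy* if $\Gamma_{ii}>\ell$.

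**Case 1: at most $2\eta n$ indices are heavy.** Put $d=\lfloor(1-4\eta)n/t\rfloor$ and $j=\lceil(1-8\eta)d\rceil$. The first distribution takes a uniform $j$-element set $E$, a uniform subset $F$ of $\bar E$, and $\gamma=1$.

Apply Proposition 6 to $\Gamma$ with its heavy rows and columns set to zero, using $\zeta=\eta$ and $u=\eta/t$. Then discard the heavy indices. The expected number of draws lost is at most $d(\eta+1/t+2\eta)\le4\eta d$. With probability at least $\frac12$, the draws thus contain a $j$-element set $E$ with

$$\Gamma_{EE}\preceq\frac1t\left(\eta+\frac{1-4\eta}{1-\eta}\right)I\preceq\frac{1-2\eta}tI.\tag{8}$$

A given $j$-element set is contained in the draws with probability at most $\binom djj!/n^j\le\binom dj/\binom nj$. Hence (8) holds for a fraction at least $\frac12\binom dj^{-1}\ge2^{-1-dh(8\eta)}$ of all $j$-element sets. By Proposition 5(i), the random template serves $B$ with probability at least

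$$2^{-(n-j)}\,2^{-1-dh(8\eta)}\ge P.$$

**Case 2: more than $\eta n$ indices in $B$ are heavy.** Put $\lambda=4/(\eta\ell)$ and $\omega=t^{-3/2}$. For each $F_0\subseteq[n]$, fix a set $E(F_0)\subseteq\bar F_0$ by applying Proposition 8 to $H[\bar F_0|F_0]$. The second distribution takes a uniform $F_0\subseteq[n]$ and, independently, a set $X$ that is uniform among the sets with at most $\omega n$ elements. It returns

$$\big(E(F_0)\setminus X,\ F_0\cup X,\ \Lambda/(2\beta)\big).\tag{9}$$

We first count the sets $D\subseteq B$ with

$$\Gamma_{DD}\succeq\tfrac\ell4I.\tag{10}$$

Let $J$ be the set of heavy indices in $B$, and put $m=|J|$. Let $A=Y\Gamma_{JJ}Y$, where $Y\preceq I$ is diagonal with entries $\sqrt{\ell/\Gamma_{ii}}$. Then $0\preceq A\preceq I$, and all its diagonal entries equal $\ell$.

Apply Proposition 6 with $\zeta=\frac12$, $u=16\ell$, and $d'=\lfloor\ell m\rfloor$ draws. The expected loss is at most $d'/4$. With probability at least $\frac12$, we obtain at least $d'/2$ indices on which $A$ has norm at most $18\ell$. By Proposition 7, these contain a set $D$ of size $j'=\lfloor d'/144\rfloor$ with $A_{DD}\succeq\frac\ell4I$. This implies (10).

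A given $j'$-element set is contained in the draws with probability at most $(d'/m)^{j'}\le t^{-j'}$. Also, $j'\ge\eta^4n/(144t)-2$. For large $t$, the number of sets that satisfy (10) is therefore at least

$$\tfrac12t^{j'}\ge2^{2n/t}.\tag{11}$$

Take such a set $D$ and put $F_0=B\setminus D$. Since $\Gamma_{BB}\preceq\eta^{-1}(H_{BB})^{-1}$, we have

$$H[D|F_0]=\Big(\big((H_{BB})^{-1}\big)_{DD}\Big)^{-1}\preceq\lambda I.$$

Hence $X=D\setminus E(F_0)$ has at most $\omega n$ elements. For this pair $(F_0,X)$, the template $(E,F,\gamma)$ in (9) matches $B$. Moreover,

$$\|H[E|F]\|\le\|H[E|F_0]\|\le\frac\lambda\omega=\frac{4t^{5/2}}{\eta^4}\le\frac\beta{16t^2}\le\frac{\Lambda^2}{4\beta}.$$

By Proposition 5(ii), the template serves $B$.

Different sets $D$ give different sets $F_0$, and there are at most $2^{nh(\omega)}\le2^{n/t}$ choices of $X$. By (11), the random template serves $B$ with probability at least $2^{-n+n/t}\ge P$.

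**Case 3: more than $\eta n$ indices in $\bar B$ are heavy.** Replacing $(H,B,M)$ by $(H^{-1},\bar B,M^{-1})$ interchanges $x$ and $s$. It preserves (3) and leaves $G_B$, $N_B$, and $\Gamma$ unchanged. The third distribution is obtained by applying the second to $H^{-1}$ and inverting the metrics. The bound from Case 2 then applies.

The three cases cover all $B$. □

## VI. ADMM

Consider the problem

$$
\begin{array}{ll}\text{minimize}&\tfrac12y^TQy+c^Ty\\ \text{subject to}&Ay\le d,\end{array}\tag{12}
$$

where $Q\succ0$ and $A$ are fixed, $A$ has $n$ linearly independent rows, and $(c,d)$ varies. The dual of (12) is (1) with $H=AQ^{-1}A^T$ and $b=-(AQ^{-1}c+d)$. Every $H\succ0$ and every $b$ arise in this way, and nondegeneracy is strict complementarity in (12).

Relaxed ADMM with the diagonal penalty matrix $M^{-1}$ is generalized Douglas-Rachford splitting on the dual [1, Section V]. The order of the two reflections does not affect the eigenvalues in Proposition 1. This gives the following.

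**Corollary 2:** With $\kappa=\kappa^\star(AQ^{-1}A^T)$, Proposition 2 and Theorems 1 and 2 hold for libraries of diagonal penalty matrices and parameters $\alpha\in(0,1]$ in relaxed ADMM for (12). The factor is that of the dual Douglas-Rachford variable on strictly complementary instances.

## VII. EXAMPLE

Take the Hessian from the proof of Proposition 2 with $n=40$ and $\kappa=10^4$. The metric in [1] gives $q=99/101$, or about 115 iterations per decimal digit. No library with $2^{20}-1$ entries has a better factor.

One more entry changes this completely. Let $E$ contain the second index of each pair. For each of the $2^{20}$ sets $F\subseteq\bar E$, the matrix $H[E|F]$ is diagonal. Use it as the metric on $E$, and choose the other entries as in Definition 5. If $B\setminus E=F$, the eigenvalues of $N_BG_B$ tend to $0$ and $1$ as $\tau\to0$. With $\alpha=\frac23$, the factor of the library tends to $\frac13$, or about 2.1 iterations per digit.

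Here half of the coordinates can be erased, because their effective curvatures are determined by the status of the others. Theorem 1 shows that this is far from the worst case.

## VIII. CONCLUSIONS

We have shown how many precomputed diagonal metrics it takes to improve the worst-case asymptotic rate in [1] on nondegenerate instances, when one entry is used per solve. Any improvement can cost $2^{\lfloor n/2\rfloor}$ entries. For large $t$, $\kappa\ge t^{10}$, and $n\ge\kappa^{1/4}$, a $t$-fold speedup costs $2^{n-(1+o(1))n/t}$ entries. The thresholds $t_0$ and $\kappa_0$ given by the proofs are large, and Theorem 2 is an existence result. The exact exponent for moderate $t$ remains open.

## APPENDIX A: PROOF OF PROPOSITION 4

Put $p=m/2$ and $r=\lceil\ln^2\kappa\rceil$, so that $r<p$ for large $\kappa$. Let $W$ be a uniformly random $p$-dimensional subspace of $\mathbb R^m$. Let $H_m$ act as $\beta^{-1}$ on $W$ and as $\beta$ on $W^\perp$.

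Fix $B$ with $|B|=p$. Let $\theta_1\le\dots\le\theta_p$ be the principal angles between $W$ and the coordinate subspace $\mathbb R^B$. By [24], their joint density on the ordered region of $[0,\pi/2]^p$ is proportional to

$$\prod_{i<j}(\sin^2\theta_j-\sin^2\theta_i).\tag{13}$$

**Small angles.** Represent $W$ as the range of an $m\times p$ standard Gaussian matrix $Z$, and let $Z'$ consist of its rows in $\bar B$. Then $\sin\theta_1\ge\sigma_{\min}(Z')/\|Z\|_F$.

The distance from a column of $Z'$ to the span of the others is distributed as the absolute value of a standard normal variable. With probability at least $\frac34$, all $p$ distances exceed $1/(4p)$, and then $\sigma_{\min}(Z')\ge1/(4p^{3/2})$. By Markov's inequality, $\|Z\|_F\le\sqrt8\,p$ with probability at least $\frac34$. Thus

$$\Pr(\sin\theta_1\ge m^{-3})\ge\tfrac12.$$

On this event, multiply the first $r$ angles by $\xi=1/(2\kappa)$. This map is injective, preserves the order, and has Jacobian $\xi^r$. The factors in (13) with $j>r$ do not decrease. A factor with $j\le r$ equals $\sin(\theta_j-\theta_i)\sin(\theta_j+\theta_i)$. It is multiplied by at least $\xi^2$, since $\sin(\xi y)\ge\xi\sin y$ on $[0,\pi]$. It follows that the event

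$$\theta_r\le\beta^{-2},\qquad\sin\theta_{r+1}\ge m^{-3}\tag{14}$$

has probability at least $\frac12\xi^{r^2}$.

**Spread of the slow directions.** Almost surely, $\mathbb R^m$ is the orthogonal sum of $p$ principal planes. Each is spanned by a unit vector in $\mathbb R^B$ and a unit vector in $\mathbb R^{\bar B}$. In these coordinates, the $i$th plane meets $W$ in the line through $(\cos\theta_i,\sin\theta_i)$. Let $\Pi$ be the orthogonal projection onto the first $r$ planes.

The law of $W$ and the event (14) are invariant under separate orthogonal maps of $\mathbb R^B$ and $\mathbb R^{\bar B}$. Conditionally on (14), each $\Pi_{ii}$ is therefore distributed as the squared norm of the projection of a unit vector in $\mathbb R^p$ onto a uniform $r$-dimensional subspace. By [25, Lemma 2.2], it is below $(1-\eta)r/p$ with probability at most $e^{-r\eta^2/4}$. For large $\kappa$, a union bound shows that

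$$\Pi_{ii}\ge(1-\eta)\frac{2r}m\qquad\text{for all }i\tag{15}$$

with conditional probability at least $\frac12$.

Let $\mathcal F$ consist of all $B$ with $|B|=p$ that satisfy (14) and (15). By linearity of expectation, we can fix $W$ such that

$$|\mathcal F|\ge\frac14\xi^{r^2}\binom mp\ge\frac{2^m\xi^{r^2}}{4(m+1)}.$$

This proves (i) for large $\kappa$.

**The eigenvalue.** Let $B\in\mathcal F$. Each principal plane is invariant under $H_m$ and $G_B$. On a plane with angle $\theta$, the matrix $H_m$ has determinant one, and

$$H_m=\begin{bmatrix}a&c\\c&a'\end{bmatrix},\qquad G_B=\frac1a\begin{bmatrix}1&-c\\c&1\end{bmatrix},$$

where $a=\beta^{-1}\cos^2\theta+\beta\sin^2\theta$, $a'\le\beta$, and $|c|\le\beta\theta$.

This block of $G_B$ has norm $\sqrt{a'/a}\le1/\sin\theta$. If $\theta\le\beta^{-2}$, then $\beta^{-1}\le a\le\beta^{-1}+\beta^{-3}$ and $|c|\le\beta^{-1}$, so the block is within distance $2$ of $\beta I$. By (14),

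$$\|G_B-\beta\Pi\|\le m^3.$$

Now let $N\succ0$ be diagonal. The matrix $NG_B$ is similar to $S+R$, where

$$S=\beta N^{1/2}\Pi N^{1/2},\qquad\|R\|\le\delta:=m^3\operatorname{tr}N.$$

The matrix $S$ is positive semidefinite of rank $2r$. By (15),

$$\lambda_{\max}(S)\ge\frac{\operatorname{tr}S}{2r}\ge(1-\eta)\beta\frac{\operatorname{tr}N}m.$$

Since $S$ is symmetric, the eigenvalues of $S+yR$, $0\le y\le1$, lie in the closed discs of radius $\delta$ around the eigenvalues of $S$. There are at most $2r+1$ distinct discs. By continuity in $y$, the connected component of their union that contains $\lambda_{\max}(S)$ also contains an eigenvalue $\mu$ of $S+R$. Hence

$$\operatorname{Re}\mu\ge\lambda_{\max}(S)-(4r+1)\delta\ge\big((1-\eta)\beta-(4r+1)m^4\big)\frac{\operatorname{tr}N}m.$$

Since $m^4=O(\kappa^{4/9})$, we have $(4r+1)m^4\le\eta\beta$ for large $\kappa$. This proves (ii). □

## APPENDIX B: PROOF OF PROPOSITION 6

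Write $A_{ij}=\langle a_i,a_j\rangle$ and $Q=\sum_ia_ia_i^T$. Then $Q\preceq I$ and $\operatorname{tr}Q\le\ell m$. Put $\delta=1/((1-\zeta)m)$ and $S_0=uI$.

Given $S_k\succ0$, let $R=(S_k+\delta I)^{-1}$, and let $a$ be the vector of the next drawn index. Accept the draw if $a^TRa\le\zeta$, and set $S_{k+1}=R^{-1}-aa^T$. Otherwise set $S_{k+1}=R^{-1}$. In both cases $S_{k+1}\succ0$.

Let $E$ be the set of accepted indices. Since $S_d\succ0$, we have $\sum_{i\in E}a_ia_i^T\preceq(u+d\delta)I$, which gives the bound on $A_{EE}$.

Put $\Phi_k=\operatorname{tr}(QS_k^{-1})$. The Sherman-Morrison formula gives

$$\Phi_{k+1}\le\operatorname{tr}(QR)+\frac{a^TRQRa}{1-\zeta}.$$

We have $\mathbb E\,aa^T=Q/m$, $RQR\preceq R^2$, and $R+\delta R^2\preceq S_k^{-1}$. Therefore

$$\mathbb E(\Phi_{k+1}\mid S_k)\le\operatorname{tr}\big(Q(R+\delta R^2)\big)\le\Phi_k,$$

so $\mathbb E\Phi_k\le\Phi_0\le\ell m/u$. By Markov's inequality, each draw is rejected with probability at most

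$$\frac{\mathbb E\,a^TRa}\zeta\le\frac{\mathbb E\Phi_k}{\zeta m}\le\frac\ell{\zeta u}.$$

Each draw repeats an earlier index with probability at most $d/m$. Summing these two bounds over the $d$ draws gives the bound on $\mathbb E(d-|E|)$. □
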